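\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\Class}{\mathcal{C}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sad}{\mathcal{S}^{\alpha,\delta}}
\DeclareMathOperator{\inter}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Damped Newton algorithm: a short proof]{A short convergence proof for the damped Newton algorithm for Generated Jacobian Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

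\begin{document}

\begin{abstract}
Gallou\"et, M\'erigot and Thibert [arXiv:2101.08080] proved that a damped Newton algorithm solves semi-discrete generated Jacobian equations at a global linear rate. We give a short, self-contained proof of their theorem. The masses of the Laguerre cells are differentiated by the fundamental theorem of calculus, and the invertibility of the Newton system follows from a volume bound for Lipschitz functions. The generating function only needs to be $\Class^1$ instead of $\Class^2$.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is Newton's method for \emph{generated Jacobian equations}, a class of Monge--Amp\`ere type equations due to N.~Trudinger~\cite{Tru} which appears in optics and in economics (see the survey~\cite{Gui}). In economic terms, the semi-discrete problem is the following. Customers $x$ are distributed according to a probability density $\rho$, and each of them buys one of $N$ products $y_1,\dots,y_N$. When the prices are $\psi=(\psi_1,\dots,\psi_N)$, the customer $x$ picks a product whose utility $G(x,y_i,\psi_i)$ is largest. The buyers of $y_i$ form a \emph{Laguerre cell}, of mass $H_i(\psi)$. Given market shares $\nu=(\nu_1,\dots,\nu_N)$, one looks for prices such that
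\[ H(\psi)=\nu. \]
Optimal transport is the special case $G(x,y,v)=-c(x,y)-v$.

This system can be solved by adjusting one price at a time~\cite{OP,AG}, but Newton methods are much faster in practice. Global convergence of a damped Newton algorithm was proved in~\cite{Mir} for a discrete Monge--Amp\`ere equation and in~\cite{KMT} for optimal transport. For generated Jacobian equations, global linear convergence is the main result of A.~Gallou\"et, Q.~M\'erigot and B.~Thibert~\cite[Theorem~24]{GMT}. We give a simpler proof of that result.

\subsection*{Earlier proofs.}
Almost all the work lies in two facts: $H$ is of class $\Class^1$, and its differential $\D H$ is invertible once one price is fixed, provided that all the cells have positive mass.

For the first fact, the partial derivatives of $H$ are written in~\cite{GMT} as surface integrals, using the co-area formula. Their continuity is a separate proposition, in which one interface is carried onto another by the flows of two vector fields. In optimal transport, the co-area formula or flows are likewise used in~\cite{KMT}, \cite{GKL} and~\cite[\S4.3]{MT}; see~\cite[\S2]{Ruan} for a recent treatment of polyhedral cells.

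For the second fact, it is shown in~\cite{GMT} that a closed $\Haus^{d-1}$-negligible set cannot disconnect a domain, then that the graph of the matrix $\D H$ is connected. The kernels of $\D H^T$ and of $\D H$ are then studied in turn, by a maximum principle and by a Perron--Frobenius argument. In optimal transport, where $\D H$ is symmetric, quantitative versions are known under a Poincar\'e--Wirtinger inequality~\cite{KMT,BK}.

\subsection*{The present proof.}
When the price $\psi_i$ varies, only one of the inequalities defining the cell of $y_j$, $j\neq i$, is affected. Locally, $H_j$ is thus an iterated integral in which $\psi_i$ appears only in a bound of integration. Its derivative is an integral over a \emph{fixed} domain, so that dominated convergence gives its existence and its continuity together. The co-area formula, the flows and the second derivatives of $G$ are not needed.

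For invertibility, we do not look at the entries of $\D H$. Move the prices in a direction $u$, and consider as a single group the products that become more expensive. This group loses all the customers who only slightly preferred it to the other products. Since the margin of preference is a Lipschitz function of $x$, the loss is of first order, and therefore $\D H(\psi)u\neq0$. This replaces the removal of negligible sets, the graph and both kernel computations.

These arguments have precedents in other fields. Derivatives of integrals over sets defined by inequalities are a classical topic in stochastic optimization~\cite{Ury}, where solving a constraint for one variable is a known device~\cite{RP}. Summing the demands over the products whose price goes up is an idea used by S.~Berry, A.~Gandhi and P.~Haile~\cite{BGH}, who assume that the graph of substitutions is connected. The volume bound that takes the place of this assumption here is obtained by averaging over translated paths, as in the usual proofs of Poincar\'e inequalities. The last step (compactness and line search) follows~\cite{KMT,GMT} and is written out in full.

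Section~\ref{sec:setting} gathers the definitions and the hypotheses. Section~\ref{sec:resolution} contains the whole proof and ends with the convergence result, Theorem~\ref{th:main}. No result from the papers cited above is used.

\section{The semi-discrete equation}\label{sec:setting}

We work in the setting of~\cite{GMT}. The set $\Omega\subset\R^d$ is open and bounded, $X\subset\Omega$ is compact, and $\rho$ is a continuous probability density on $X$, extended by zero outside $X$. We put $\mu=\rho\,dx$. The target is a finite set $Y=\{y_1,\dots,y_N\}$ with masses $\nu_i>0$ of sum $1$. We assume $N\geq2$, as there is nothing to solve when $N=1$.

\medskip
\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $|A|$ for the Lebesgue measure of a set $A$, $\chi_A$ for its indicator function, and $\Haus^{d-1}$ for the $(d-1)$-dimensional Hausdorff measure. The canonical basis of $\R^N$ is $(e_i)$, and $\partial_i$ stands for $\partial/\partial\psi_i$. We use the two hyperplanes
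\[ e_1^\perp=\{u\in\R^N\mid u_1=0\},\qquad \one^\perp=\{u\in\R^N\mid u_1+\dots+u_N=0\}. \]

\subsection{Generating function}

\begin{definition}[Generating function]\label{def:G}
By a generating function we mean a map $G:\Omega\times Y\times\R\to\R$, of class $\Class^1$ in $(x,v)$, such that
\begin{gather}
\partial_vG(x,y,v)<0\quad\text{for all }(x,y,v), \tag{Mono}\label{Mono}\\
(y,v)\mapsto(G(x,y,v),\nabla_xG(x,y,v))\ \text{ is injective for all }x\in\Omega, \tag{Twist}\label{Twist}\\
\lim_{v\to-\infty}\ \inf_{x\in\Omega}G(x,y,v)=+\infty\quad\text{for all }y\in Y. \tag{UC}\label{UC}
\end{gather}
\end{definition}

The theorem of~\cite{GMT} also requires $G$ to be $\Class^2$ and $\nabla_xG$ to satisfy a uniform bound, called (Reg) there. We need neither. From now on $G$ is a generating function, and we abbreviate $g_i(x,\psi)=G(x,y_i,\psi_i)$.

\subsection{Laguerre cells}

\begin{definition}[Cells and mass function]
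For $\psi\in\R^N$ and distinct indices $i,j,k$, let
\begin{align*}
\Lag_i(\psi)&=\{x\in\Omega\mid \forall l,\ g_i(x,\psi)\geq g_l(x,\psi)\}, & \Lag_{ij}&=\Lag_i\cap\Lag_j,\\
\Gamma_{ij}(\psi)&=\{x\in\Omega\mid g_i(x,\psi)=g_j(x,\psi)\}, & \Gamma_{ijk}&=\Gamma_{ij}\cap\Gamma_{ik}.
\end{align*}
The mass function $H:\R^N\to\R^N$ is given by $H_i(\psi)=\mu(\Lag_i(\psi))$, and the semi-discrete generated Jacobian equation is
\begin{equation}
H(\psi)=\nu. \tag{GJE}\label{GJE}
\end{equation}
\end{definition}

By \eqref{Twist}, the gradient $\nabla_x(g_j-g_i)$ does not vanish on $\Gamma_{ij}(\psi)$. This set is therefore a $\Class^1$ hypersurface, and $|\Gamma_{ij}(\psi)|=0$. Hence the cells cover $\Omega$ with negligible overlaps, and $\sum_iH_i(\psi)=1$.

\begin{definition}[Genericity]\label{def:gen}
We call $G$ generic if, for all $\psi\in\R^N$,
\begin{gather}
\Haus^{d-1}(\Gamma_{ijk}(\psi))=0\quad\text{for all distinct }i,j,k, \tag{$\mathrm{Gen}_\Omega$}\label{GenO}\\
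\Haus^{d-1}(\Gamma_{ij}(\psi)\cap\partial X)=0\quad\text{for all distinct }i,j. \tag{$\mathrm{Gen}_{\partial X}$}\label{GenX}
\end{gather}
\end{definition}

\section{Resolution by Newton's method}\label{sec:resolution}

We show that $H$ is $\Class^1$ in Section~\ref{sec:reg}, that the Newton system is invertible in Section~\ref{sec:ker}, and that the algorithm converges in Section~\ref{sec:algo}.

\subsection{$\Class^1$-regularity of the mass function}\label{sec:reg}

We allow slightly more general densities than $\rho$. This is convenient both for localizing and for Corollary~\ref{cor:boundary}.

\begin{proposition}\label{prop:C1}
Assume that $G$ is generic. Let $\sigma:\Omega\to\R$ be a bounded Borel function which vanishes outside $X$ and is continuous on $\inter(X)$. Then the functions $H^\sigma_j(\psi)=\int_{\Lag_j(\psi)}\sigma\,dx$ are $\Class^1$ on $\R^N$, and for $i\neq j$,
\begin{equation}\label{eq:formula}
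\partial_iH^\sigma_j(\psi)=\int_{\Lag_{ij}(\psi)}\frac{\sigma(x)\,|\partial_vG(x,y_i,\psi_i)|}{\|\nabla_xg_j(x,\psi)-\nabla_xg_i(x,\psi)\|}\,d\Haus^{d-1}(x).
\end{equation}
In particular, $H=H^\rho$ is $\Class^1$.
\end{proposition}

\begin{proof}
Since $H_i^\sigma=\int\sigma\,dx-\sum_{j\neq i}H_j^\sigma$, it is enough to fix $i\neq j$ and $\bar\psi\in\R^N$, and to show that near $\bar\psi$ the derivative $\partial_iH_j^\sigma$ exists, is continuous and is given by \eqref{eq:formula}. With $f=g_j-g_i$, we have
\[
H_j^\sigma(\psi)=\int_{\{f(\cdot,\psi)\geq0\}}w(x,\psi)\,dx,\qquad
w(x,\psi)=\sigma(x)\prod_{k\neq i,j}\chi_{\{g_j\geq g_k\}}(x,\psi).
\]
The function $w$ is bounded and does not depend on $\psi_i$. For $x\in\Gamma_{ij}(\psi)$, it is jointly continuous at $(x,\psi)$ unless $x$ lies in $\partial X$ or in some $\Gamma_{ijk}(\psi)$. By genericity, for every $\psi$,
\begin{equation}\label{eq:ae}
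w\text{ is continuous at }(x,\psi)\text{ for $\Haus^{d-1}$-almost every }x\in\Gamma_{ij}(\psi).
\end{equation}

\noindent\textbf{Step 1. Localization.}
By \eqref{Twist} and the implicit function theorem, every point of $X$ has an open neighborhood $Q\subset\Omega$ such that, for some open ball $V$ centered at $\bar\psi$, one of the following holds:
\begin{itemize}
\item[(a)] $f>0$ on $Q\times V$, or $f<0$ on $Q\times V$;
\item[(b)] in suitable orthonormal coordinates $x=(z,s)\in\R^{d-1}\times\R$, we have $Q=U\times\mathopen]a,b\mathclose[$, $\partial_sf<0$ on $Q\times V$, and $f(z,h(z,\psi),\psi)=0$ for a $\Class^1$ function $h:U\times V\to\mathopen]a,b\mathclose[$ with bounded derivatives.
\end{itemize}
Cover $X$ by finitely many such sets and take a continuous partition of unity on $X$ subordinate to them. By linearity in $\sigma$, we may assume that $\sigma$ vanishes outside a single $Q$. In case (a), both sides of \eqref{eq:formula} are zero on $V$. We are left with case (b), where $f(z,s,\psi)\geq0$ means $s\leq h(z,\psi)$.

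\smallskip
\noindent\textbf{Step 2. Differentiation.}
Let $\psi\in V$. As $w$ does not depend on $\psi_i$, Fubini's theorem gives, for small $t\neq0$,
\[
\frac{H_j^\sigma(\psi+te_i)-H_j^\sigma(\psi)}{t}=\int_U\bigg(\frac1t\int_{h(z,\psi)}^{h(z,\psi+te_i)}w(z,s,\psi)\,ds\bigg)dz.
\]
The term in parentheses is bounded by $\sup|w|\,\sup|\partial_ih|$. The projection $(z,s)\mapsto z$ is $1$-Lipschitz, so by \eqref{eq:ae}, $w$ is continuous at $(z,h(z,\psi),\psi)$ for almost every $z\in U$. The fundamental theorem of calculus, applied at these $z$, and dominated convergence yield
\begin{equation}\label{eq:local}
\partial_iH_j^\sigma(\psi)=\int_Uw(z,h(z,\psi),\psi)\,\partial_ih(z,\psi)\,dz.
\end{equation}
This integrand is bounded on $U\times V$, and for the same $z$ it is continuous at $\psi$. By dominated convergence again, $\partial_iH_j^\sigma$ is continuous at $\psi$.

Finally, \eqref{eq:local} is \eqref{eq:formula} written in coordinates. Indeed, $w=\sigma\chi_{\Lag_{ij}(\psi)}$ on $\Gamma_{ij}(\psi)$, we have $\partial_ih=|\partial_vG(x,y_i,\psi_i)|/|\partial_sf|$, and the area element of the graph of $h(\cdot,\psi)$ is $(\|\nabla_xf\|/|\partial_sf|)\,dz$.
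\end{proof}

The boundary of a compact set can have positive measure. Genericity rules this out.

\begin{corollary}\label{cor:boundary}
If $G$ is generic, then $|\partial X|=0$.
\end{corollary}

\begin{proof}
Take $\sigma=\chi_{\partial X}$, so that $\sum_jH_j^\sigma=|\partial X|$. By \eqref{eq:formula} and \eqref{GenX}, $H_j^\sigma$ does not depend on $\psi_i$ for $i\neq j$. By \eqref{UC}, the cell $\Lag_j(\psi)$ misses $X$ when $\psi_i$ is negative enough, the other prices being fixed. Hence $H_j^\sigma=0$ for all $j$.
\end{proof}

\subsection{Kernel and image of the differential}\label{sec:ker}

In this section, $G$ is generic and the open set
\[ Z=\inter(X)\cap\{\rho>0\} \]
is assumed to be path-connected. By Corollary~\ref{cor:boundary}, $\mu(Z)=1$.

\begin{proposition}\label{prop:ker}
Let $\psi\in\R^N$ satisfy $H_i(\psi)>0$ for all $i$. Then the coordinates of a non-zero vector of $\ker\D H(\psi)$ are all positive or all negative, and $\D H(\psi)$ restricts to an isomorphism from $e_1^\perp$ onto $\one^\perp$.
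\end{proposition}

The only geometric input is that a Lipschitz function needs some room to climb from $0$ to $\eta$.

\begin{lemma}\label{lem:slab}
Let $F:Z\to\R$ be locally Lipschitz, and assume that it takes both positive and negative values. Then there is $\kappa>0$ such that $\mu(\{0<F<\eta\})\geq\kappa\eta$ for all small $\eta>0$.
\end{lemma}

\begin{proof}
As $Z$ is open and connected, there is a unit-speed polygonal path $\gamma:[0,\ell]\to Z$ with $F(\gamma(0))<0<F(\gamma(\ell))$. Choose $\eta_0>0$ and a closed ball $B$ centered at the origin, both so small that the compact tube $T=\gamma([0,\ell])+B$ lies in $Z$ and that
\[ F(\gamma(0)+z)<0,\qquad F(\gamma(\ell)+z)>\eta_0\qquad\text{for all }z\in B. \]
On $T$, the function $F$ is $L$-Lipschitz and $\rho\geq\rho_0$, for some $L,\rho_0>0$. Let $0<\eta\leq\eta_0$ and $A=T\cap\{0<F<\eta\}$. Along each translated path $\gamma+z$, $z\in B$, the function $F$ crosses the interval $[0,\eta]$ at speed at most $L$, so this path spends a time at least $\eta/L$ in $A$. Integrating over $z$ and using Fubini's theorem,
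\[
|B|\,\frac{\eta}{L}\leq\int_0^\ell\!\int_B\chi_A(\gamma(s)+z)\,dz\,ds\leq\ell\,|A|\leq\frac{\ell}{\rho_0}\,\mu(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ker}]
Let $u\in\R^N$ be such that $I=\{i\mid u_i>0\}$ and its complement are both non-empty. We show that $\D H(\psi)u\neq0$. Put
\[
F_t(x)=\max_{i\in I}g_i(x,\psi+tu)-\max_{j\notin I}g_j(x,\psi+tu),
\]
so that
\[
m(t):=\sum_{i\in I}H_i(\psi+tu)=\mu(\{F_t\geq0\}).
\]
The function $F_0$ is locally Lipschitz. It takes both signs on $Z$, because each cell has positive mass and thus contains a point of $Z$ lying in no other cell.

By \eqref{Mono} and the compactness of $X$, there is $c>0$ such that, for $x\in X$ and $t\in[0,1]$, the derivative of $t\mapsto g_i(x,\psi+tu)$ is at most $-c$ if $i\in I$, and is non-negative if $i\notin I$. Hence $F_t\leq F_0-ct$ on $X$, and Lemma~\ref{lem:slab} gives, for small $t>0$,
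\[
m(t)\leq\mu(\{F_0\geq ct\})\leq m(0)-\mu(\{0<F_0<ct\})\leq m(0)-\kappa ct.
\]
Thus $\sum_{i\in I}(\D H(\psi)u)_i=m'(0)<0$, and $\D H(\psi)u\neq0$.

A vector of the kernel with one positive coordinate therefore has only positive coordinates. Applying this to $\pm u$ proves the first assertion. In particular, $\D H(\psi)$ is injective on $e_1^\perp$. It takes its values in $\one^\perp$ since $\sum_iH_i=1$, and both hyperplanes have dimension $N-1$.
\end{proof}

\subsection{Convergence of the damped Newton algorithm}\label{sec:algo}

The algorithm of~\cite{GMT}, recalled as Algorithm~\ref{algo}, fixes the first price and keeps all the masses away from zero. Its iterates stay in the admissible set
\[
\Sad=\{\psi\in\R^N\mid\psi_1=\alpha\text{ and }H_i(\psi)\geq\delta\text{ for all }i\},
\]
where $\alpha$ is chosen so as to make this set compact. The next lemma, whose argument is that of~\cite[Lemma~22]{GMT}, shows that such a choice is always possible.

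\begin{lemma}[Admissible set]\label{lem:compact}
Assume that $G$ is generic. There is $\alpha_0\in\R$ such that $\Sad$ is compact for all $\alpha\leq\alpha_0$ and all $\delta>0$.
\end{lemma}

\begin{proof}
By \eqref{UC}, we can choose first $\alpha_0$, and then for each $\alpha\leq\alpha_0$ a number $\beta$, such that
\[
G(x,y_i,0)<G(x,y_1,\alpha)<G(x,y_i,\beta)\qquad\text{for all }x\in X\text{ and }i\geq2.
\]
Let $\psi_1=\alpha$ and $i\geq2$. By \eqref{Mono}, $\psi_i\geq0$ implies $H_i(\psi)=0$, and $\psi_i\leq\beta$ implies $H_1(\psi)=0$. So $\Sad\subset\{\alpha\}\times[\beta,0]^{N-1}$, and $\Sad$ is closed because $H$ is continuous.
\end{proof}

\begin{algorithm}[ht]
\caption{The damped Newton algorithm of~\cite{GMT} for \eqref{GJE}}\label{algo}
\begin{algorithmic}[1]
\Require $\epsilon>0$; $0<\delta\leq\frac12\min_i\nu_i$; $\alpha$ such that $\Sad$ is compact; $\psi^0\in\Sad$
\State $k\gets0$
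\While{$\|H(\psi^k)-\nu\|>\epsilon$}
\State Find $u^k\in e_1^\perp$ such that $\D H(\psi^k)u^k=H(\psi^k)-\nu$
\State Let $\tau^k$ be the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ for which
\[
\psi^k-\tau u^k\in\Sad\quad\text{and}\quad\|H(\psi^k-\tau u^k)-\nu\|\leq\Big(1-\frac\tau2\Big)\|H(\psi^k)-\nu\|
\]
\State $\psi^{k+1}\gets\psi^k-\tau^ku^k$ and $k\gets k+1$
\EndWhile
\State \Return $\psi^k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear convergence]\label{th:main}
Suppose that
\begin{itemize}
\item $G$ is $\Class^1$ and satisfies \eqref{Mono}, \eqref{Twist}, \eqref{UC}, \eqref{GenO} and \eqref{GenX};
\item $\rho$ is a continuous probability density on the compact set $X\subset\Omega$;
\item the set $\inter(X)\cap\{\rho>0\}$ is path-connected.
\end{itemize}
Then every step of Algorithm~\ref{algo} is well defined, and there is $\tau^*\in\mathopen]0,1]$, independent of $\epsilon$ and of $\psi^0\in\Sad$, such that
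\[
\|H(\psi^k)-\nu\|\leq\Big(1-\frac{\tau^*}2\Big)^k\|H(\psi^0)-\nu\|
\]
for every iterate $\psi^k$. The algorithm thus stops after finitely many steps.
\end{theorem}

\begin{proof}
Let $\psi\in\Sad$. The residual $r=H(\psi)-\nu$ is a difference of two probability vectors, so $r\in\one^\perp$ and $\|r\|\leq2$. By Proposition~\ref{prop:ker}, there is a unique $u\in e_1^\perp$ with $\D H(\psi)u=r$. By Proposition~\ref{prop:C1}, the inverse of $\D H(\psi):e_1^\perp\to\one^\perp$ depends continuously on $\psi$ in the compact set $\Sad$. Hence
\[ \|u\|\leq C\|r\|\leq2C \]
for some $C>0$ independent of $\psi$. Since $\D H$ is uniformly continuous on bounded sets, there is $\tau^*\in\{1,\frac12,\frac14,\dots\}$, independent of $\psi$, such that
\[ \|\D H(\psi-tu)-\D H(\psi)\|\leq\frac{\delta}{2C}\qquad\text{for }0\leq t\leq\tau^*. \]
Integrating along the segment from $\psi$ to $\psi^*=\psi-\tau^*u$, we get
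\[
H(\psi^*)=(1-\tau^*)H(\psi)+\tau^*\nu+R,\qquad\|R\|\leq\tfrac12\tau^*\delta\,\|r\|\leq\tau^*\delta.
\]
Now $\psi_1^*=\alpha$, and since $\nu_i\geq2\delta$ and $\delta\leq1$,
\begin{align*}
H_i(\psi^*)&\geq(1-\tau^*)\delta+2\tau^*\delta-\tau^*\delta=\delta,\\
\|H(\psi^*)-\nu\|&\leq(1-\tau^*)\|r\|+\|R\|\leq\Big(1-\frac{\tau^*}2\Big)\|r\|.
\end{align*}
The step $\tau^*$ therefore passes both tests of the line search, at every point of $\Sad$. By induction, the iterates are well defined, they stay in $\Sad$, and $\tau^k\geq\tau^*$. Each iteration thus multiplies the norm of the residual by at most $1-\tau^*/2$.
\end{proof}

\begin{remark}[Convergence of the iterates]
If the algorithm is run with $\epsilon=0$, the bound $\|\psi^{k+1}-\psi^k\|\leq C\|H(\psi^k)-\nu\|$ shows that the steps are summable. The iterates then reach, or converge to, a solution of \eqref{GJE}.
\end{remark}

\begin{remark}[Choice of $\alpha$]
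Theorem~\ref{th:main} covers every $\alpha$ for which $\Sad$ is compact, hence every choice made in~\cite{GMT}. Some restriction on $\alpha$ is necessary. Let $\rho$ be uniform on the closed unit disk $X\subset\R^2$, let $\Omega$ be a larger disk, and take
\[ G(x,y_1,v)=-v,\qquad G(x,y_2,v)=x_1+e^{-v},\qquad\nu=(\tfrac34,\tfrac14). \]
The three hypotheses of the theorem hold and $\mathcal{S}^{0,1/8}$ is non-empty, but $H_1(\psi)<\frac12$ whenever $\psi_1=0$.
\end{remark}

\end{document}
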